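# On the Time Needed to Identify Unreliable Sensors Without the Ground Truth: The Case of Independent Symmetric Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Yazidi, Oommen and Goodwin showed that a team of learning automata can separate reliable from unreliable binary sensors without seeing the ground truth. Their theorem allows two reliability values, assumes that truth prevails over lying, and gives no convergence time. We consider $N\ge3$ sensors with independent symmetric errors and arbitrary unknown correctness probabilities $p_i\ne1/2$, and we give an online scheme that settles on the correct partition almost surely.

When the $p_i$ are bounded away from 0 and 1, we also determine the optimal convergence time for an error probability $\delta\le1/4$. Let $\tau$ solve $\sum_i(4p_i(1-p_i))^{\tau/2}=\delta$, and let $\rho$ be the mean square of the posterior mean of the $\pm1$ ground truth given one round of readings. For every $N\ge3$, the optimal time is of order $\tau/\rho$. As $N\to\infty$ and $\delta\to0$, it is $(1+o(1))\tau/\rho$, and our scheme comes within any fixed factor greater than 1 of it. The lower bounds hold even for rules that are told every $|p_i-1/2|$. In this limit, therefore, hiding the ground truth slows identification by exactly the factor $1/\rho$.

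**Keywords:** *Sensor Fusion, Learning Automata, Optimal Convergence Time*

## 1 Introduction

Redundant sensors improve a measurement only if their readings are combined sensibly. A binary sensor that is usually wrong harms a majority vote, although it becomes useful once it is recognized and inverted. Recognizing it is routine when the true state is revealed after each reading. This paper asks how much longer it takes when the true state is never revealed.

Yazidi, Oommen and Goodwin [14] call this task the Sensor-Type Partitioning Problem (*STPP*). They attach a reward-inaction automaton to each sensor and train it on the agreement between that sensor and the majority of the others. Their main result, Theorem 3 of [14], concerns an even number $N\ge4$ of sensors. Of these, $N_R$ are correct with probability $p_R>1/2$ and $N_U$ with probability $p_U<1/2$. If $(N_R-1)p_R+N_Up_U>N/2$, the probability of converging to the correct partition tends to 1 as the learning parameter tends to 1. Later work treated deceptive environments [15], proposed other schemes [13], and removed the condition on the average reliability [12]. We know of no optimal convergence time in this line of work.

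The same model is studied in crowdsourcing as the one-coin model of Dawid and Skene [3]. The optimal error exponent for inferring the ground truth is found in [4], and a dense limit is analysed in [10]. Zhang *et al.* [16] and Bonald and Combes [2] estimate all the reliabilities with finite-sample guarantees, the latter by a streaming algorithm that is minimax optimal for estimation. Their estimates yield a partition, but the resulting time bounds can exceed the optimum by a power of $N$, as Section 5 shows.

The *STPP* is also a clustering problem. Ndaoud [6] found the sharp threshold for exact recovery in the two-component Gaussian mixture, which is the closest sharp result that we know. In that model all the clustered objects have the same signal strength. Bipartite block models are treated in [7, 17], and sums of node-wise exponentials describe the optimal error in degree-corrected block models [5]. Qing [9] recently gave sufficient conditions for exact recovery in degree-corrected bipartite models. Those conditions deteriorate with the ratio of the largest to the smallest strength.

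We place no restriction on this ratio. With $\tau$ and $\rho$ as in the abstract, we prove the following.

1. For all $N\ge3$ and all $p_i\ne1/2$, one scheme converges almost surely to the correct partition, with an exponential bound on the time of its last mistake (Theorem 2).
2. If the $p_i$ are bounded away from 0 and 1, the optimal time is of order $\tau/\rho$ for every $N\ge3$ and $\delta\le1/4$ (Theorem 3). Its leading constant is 1 as $N\to\infty$, provided that $\delta\to0$ or that a growing number of sensors are comparable to the weakest one (Theorem 4).
3. Deciding which of the two groups is the reliable one requires side information. It suffices that the mean of the $p_i$ exceeds $1/2$, which is weaker than the condition of [14] (Theorem 5).
4. The general scheme stores $O(N^2)$ numbers. If the mean of the $p_i$ exceeds $1/2$ by a fixed margin, the sharp bound in item 2 is attained with a number of registers per sensor that does not depend on $N$ (Theorem 6).

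Our scheme is not the reward-inaction scheme of [14], but it keeps the idea of comparing each sensor with a vote of the others. We also borrow log-odds voting [8], three-group moment estimation followed by a posterior-weighted step [16], and the triangle formula of [2, 16]. Refining a spectral estimate one coordinate at a time is familiar from [5, 6], and our sharp lower bound adapts the single-flip approach of [1]. The contribution is the formula $\tau/\rho$ and its attainment, online and uniformly over unequal reliabilities.

### 1.1 Paper Organization

Section 2 states the model, and Section 3 proves two auxiliary lemmas. Section 4 constructs the scheme, proves its convergence and optimality, and treats the naming of the groups. Section 5 evaluates the bounds on an example, and Section 6 concludes.

## 2 Modeling the Problem

The ground truth $Z(t)\in\{-1,1\}$, $t=1,2,\dots$, is i.i.d. with unknown mean $\theta_0\in[-1,1]$. Sensor $i\in\{1,\dots,N\}$, where $N\ge3$, reports $X_i(t)=Z(t)\xi_i(t)$. The signs $\xi_i(t)$ are independent of each other and of the ground truth, and $\Pr(\xi_i(t)=1)=p_i$. We put $\theta_i=2p_i-1$ and assume $\theta_i\ne0$. The *type* of sensor $i$ is $\sigma_i=\operatorname{sgn}\theta_i$, and the sensor is reliable if $\sigma_i=1$.

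To exploit any bias in the ground truth, we add a virtual sensor $X_0\equiv1$, for which $\xi_0=Z$. Then $X=Z\xi$, where $\xi$ has independent coordinates and mean $\theta=(\theta_0,\dots,\theta_N)$. We write
$$s=\|\theta\|,\quad S=s^2,\quad v=\theta/s,\quad a=\min_{i\ge1}|\theta_i|,\quad \mathbf 1=(0,1,\dots,1)^\top,\quad B=\theta\cdot\mathbf 1 .$$
Norms are Euclidean or operator norms. The letters $c,C$ denote positive absolute constants whose values may change, and a subscript $b$ allows dependence on $b$.

The vectors $\theta$ and $-\theta$ give the same law to the readings. Without side information, we can therefore ask only for the *unordered* partition of the sensors by type. The convergence time $\mathcal T$ of a scheme is the supremum of the instants at which its partition is wrong.

Define
$$\rho=E\big[(E[Z\mid X])^2\big],\qquad J(z)=-\tfrac12\ln(1-z^2),\qquad J_i=J(\theta_i).$$
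An instance is *$b$-bounded* if $|\theta_i|\le b<1$ for all $i\ge1$. In that case $\theta_i^2/2\le J_i\le C_b\theta_i^2$. For such an instance and $0<\delta\le1/4$, define $\tau$ and $L$ by
$$\sum_{i=1}^Ne^{-J_i\tau}=\delta,\qquad L=\tau J(a).$$
Neither $\rho$ nor $\tau$ depends on the types. From the definitions,
$$\delta/N\le e^{-L}\le\delta,\qquad \sum_{i=1}^Ne^{-(1+z)J_i\tau}\le\delta e^{-zL}\quad(z\ge0).\tag{1}$$

## 3 Weighted Votes and Pairwise Agreements

For $\vartheta\in[-1,1]^{N+1}$ and $x\in\{-1,1\}^{N+1}$, let $P_\vartheta(x)=\prod_j(1+\vartheta_jx_j)/2$ and
$$m_\vartheta(x)=\frac{P_\vartheta(x)-P_\vartheta(-x)}{P_\vartheta(x)+P_\vartheta(-x)},$$
with $0/0=0$. This function is odd in $x$ and in $\vartheta$. When all $|\vartheta_j|<1$, it is the soft weighted vote $\tanh(\sum_jx_j\operatorname{artanh}\vartheta_j)$.

Put $m=m_\theta$. Bayes' rule gives $m(X)=E[Z\mid X]$. Functions written without an argument inside an expectation are evaluated at $\xi$, so $\rho=Em^2$.

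**Lemma 1.** *For all $\theta,\vartheta\in[-1,1]^{N+1}$:*

*(a) $Ef=E[fm]$ for every odd $f$. In particular, $E(1-m)^2=1-\rho$.*

*(b) $E(m_\vartheta-m)^2\le4(d^2+sd)$, where $d=\|\vartheta-\theta\|$.*

*(c) $S/(1+S)\le\rho\le\min(1,8S)$.*

**Proof:** (a) Each pair $\{x,-x\}$ contributes $f(x)(P_\theta(x)-P_\theta(-x))$ to both sides. Taking $f=m$ gives $Em=\rho$.

(b) For each pair, write $(\sqrt{P_\theta(x)},\sqrt{P_\theta(-x)})=r(\cos\phi,\sin\phi)$. Define $r',\phi'$ likewise for $\vartheta$, with $\phi'=\pi/4$ if $r'=0$. The pair contributes
$$r^2(\cos2\phi-\cos2\phi')^2\le4r^2\sin^2(\phi-\phi')$$
to the left side. This is at most four times the squared distance between the two points of the plane. Hence
$$E(m_\vartheta-m)^2\le4\sum_x\big(\sqrt{P_\theta(x)}-\sqrt{P_\vartheta(x)}\big)^2=8\Big(1-\prod_j(1-h_j/2)\Big)\le4\sum_jh_j,$$
where $h_j=\sum_\pm\big(\sqrt{(1\pm\theta_j)/2}-\sqrt{(1\pm\vartheta_j)/2}\big)^2$.

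Put $d_j=|\vartheta_j-\theta_j|$. The inequality $(\sqrt p-\sqrt q)^2\le\min\{|p-q|,(p-q)^2/p\}$ gives $h_j\le d_j$ and $(1-\theta_j^2)h_j\le d_j^2$. Thus $h_j\le d_j^2+|\theta_j|d_j$, and Cauchy–Schwarz completes the argument.

(c) For $f(x)=\theta\cdot x$ we have $Ef=S$ and $Ef^2\le S^2+S$. Part (a) and Cauchy–Schwarz give $S^2\le(S^2+S)\rho$. For the upper bound, use $|m|\le1$ and part (b) with $\vartheta=0$. □

The mean and empirical matrices of pairwise agreements are
$$H=E[XX^\top-I]=\theta\theta^\top-\operatorname{diag}(\theta_j^2),\qquad \hat H_n=\frac1n\sum_{k\le n}X(k)X(k)^\top-I .$$
Note that $\|H\|\le S$.

**Lemma 2.** *Let $0<y\le s$.*

*(a) For unit vectors $u,u'$ and $V=u^\top(XX^\top-I-H)u'$, there is $\lambda>0$ with $Ee^{\lambda(V-ys)}\le e^{-c\rho y^2}$.*

*(b) $\Pr(\|\hat H_n-H\|>ys)\le e^{6N-cn\rho y^2}$.*

**Proof:** (a) We use the standard decoupling device [11]. For a set $A$ of indices, let
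$$\alpha=\sum_{j\in A}u_j\theta_j,\qquad U=\sum_{j\in A}u_j(\xi_j-\theta_j),$$
and define $\alpha',U'$ in the same way from $u'$ and the complement of $A$. Put $V_A=\alpha U'+\alpha'U+UU'$. Then $V$ is the average of $4V_A$ over all sets $A$.

The variables $U,U'$ are independent, and $\alpha^2+\alpha'^2\le S$. Hoeffding's lemma gives $Ee^{\lambda U}\le e^{\lambda^2/2}$ for all $\lambda$, and likewise for $U'$. Averaging over a Gaussian $\lambda$ gives $Ee^{zU^2}\le(1-2z)^{-1/2}$ for $0\le z<1/2$. Integrating out $U'$ and applying Cauchy–Schwarz, we get, for $|\lambda|\le1/3$,
$$Ee^{\lambda V_A}\le e^{\lambda^2\alpha^2}Ee^{\lambda\alpha'U+\lambda^2U^2}\le e^{\lambda^2S}(1-4\lambda^2)^{-1/4}\le e^{\lambda^2(S+2)} .$$
By Jensen's inequality, $Ee^{\lambda V}\le e^{16\lambda^2(S+2)}$ for $|\lambda|\le1/12$. Take $\lambda=ys/(32(S+2))$. The resulting exponent is $-y^2S/(64(S+2))$, which is at most $-c\rho y^2$ by Lemma 1(c).

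(b) The unit sphere has a $1/4$-net with at most $9^{N+1}$ points, and the norm of a matrix is at most twice the maximum of its bilinear form on that net [11]. Apply (a) with $y/2$ to each pair of net points. Markov's inequality and $81^{N+1}\le e^{6N}$ give the claim. □

## 4 The Solution

### 4.1 Overview of Our Solution

The scheme spends a small fraction of the elapsed time learning how to weight the sensors. It spends the rest comparing each sensor with a weighted vote of the others.

Fix $\epsilon\in(0,1/4]$ and put $\gamma=c_0\epsilon^4$, where $c_0$ is a sufficiently small absolute constant. Let $J_i^\epsilon=J(\min\{|\theta_i|,1-\epsilon\})$.

A *calibration* consists of a unit vector $w\in\mathbb R^{N+1}$ and a number $q$. It is *accurate with sign* $\omega\in\{-1,1\}$ if
$$\|w-\omega v\|\le\gamma^3,\qquad |q-v^\top Hv|\le\gamma^3S .$$
Sensor $i$ is *prominent* if $|w_i|\ge\gamma$. For any other sensor $i\ge1$, let $w^{(i)}$ be $w$ with coordinate $i$ set to zero. Its vote $g_i$ is given by the first rule below that applies, with $\operatorname{sgn}0=0$.

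- **(V1)** If $w_k^2>1-\gamma^2$ for some $k\ge0$, then $g_i(x)=\operatorname{sgn}(w_k)x_k$.
- **(V2)** If $\hat S:=q/(1-\sum_jw_j^4)$ exceeds $\gamma^{-1/2}$, then $g_i(x)=\operatorname{sgn}(w^{(i)}\cdot x)$.
- **(V3)** Otherwise $g_i=m_\vartheta$, where $\vartheta$ is $\max(\hat S,0)^{1/2}w^{(i)}$ with its coordinates clipped to $[-1,1]$.

Each vote is odd and does not involve $x_i$. The *agreement* of sensor $i$ is $Y_i=X_ig_i(X)=\xi_ig_i(\xi)$. Our first theorem quantifies what this agreement reveals about the type.

**Theorem 1.** *Fix a calibration that is accurate with sign $\omega$. If sensor $i\ge1$ is prominent, then $\operatorname{sgn}w_i=\omega\sigma_i$. Otherwise there is $\lambda>0$ such that*
$$Ee^{-\lambda\omega\sigma_iY_i}\le e^{-(1-\epsilon)\rho J_i^\epsilon}.$$

**Proof:** Negating $w$ negates every vote, so we may take $\omega=1$. The first claim follows from $|w_i-v_i|\le\gamma^3<\gamma$. Now let $i$ be non-prominent, so that $|v_i|\le2\gamma$ and $\|w^{(i)}-v\|\le2\gamma$.

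When (V1) does not apply, $1-\sum_jw_j^4\ge\gamma^2$. Also $v^\top Hv=S(1-\sum_jv_j^4)$ and $|\sum_jw_j^4-\sum_jv_j^4|\le4\gamma^3$. Hence $|\hat S/S-1|\le5\gamma$ under (V2) and (V3).

We claim that some positive multiple $f$ of $g_i$ satisfies $|f|\le1$ and
$$E(f-m)^2\le C\gamma^{1/2}\rho.\tag{2}$$

Under (V1), $\theta_k$ has the sign of $w_k$. With $e_k$ the $k$-th coordinate vector, $\|\theta-\theta_ke_k\|\le2\gamma s$, so $S\le2$. Take $f=|\theta_k|g_i=m_{\theta_ke_k}$. Lemma 1 gives $E(f-m)^2\le C\gamma S\le C\gamma\rho$.

Under (V2), $S\ge\gamma^{-1/2}/2$, so $\rho\ge1/2$. The variable $w^{(i)}\cdot\xi$ has mean at least $s/2$ and variance at most 1. Therefore
$$\Pr(g_i(\xi)\ne1)\le4/S.\tag{3}$$
Since $E(1-m)^2=1-\rho\le1/S$, the choice $f=g_i$ gives $E(f-m)^2\le C/S$, which implies (2).

Under (V3), $S\le2\gamma^{-1/2}$. Clipping cannot increase the distance to $\theta$, so $\|\vartheta-\theta\|\le7\gamma s$. With $f=g_i$, Lemma 1 gives $E(f-m)^2\le C\gamma S\le C\gamma(1+S)\rho$, which again implies (2).

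By (2), Lemma 1(a) and Cauchy–Schwarz, both $Ef$ and $Ef^2$ differ from $\rho$ by at most $C\gamma^{1/4}\rho\le\epsilon\rho/8$. We now distinguish two cases.

**Case 1: $|\theta_i|\le\epsilon/8$.** Put $z=|\theta_i|$. Since $\xi_i$ is independent of $f(\xi)$, Taylor's theorem gives
$$Ee^{-z\sigma_i\xi_if}\le1-z^2Ef+\tfrac12z^2e^zEf^2\le1-\tfrac12\rho z^2\big(2-\epsilon/4-e^{\epsilon/4}\big).$$
The last bracket is at least $1-3\epsilon/4$, and $z^2/2\ge(1-z^2)J(z)\ge(1-\epsilon/4)J(z)$. The claim follows.

**Case 2: $|\theta_i|>\epsilon/8$.** Since $|\theta_i|\le2\gamma s$, we have $S\ge\epsilon^2/(256\gamma^2)$. This excludes (V1) and (V3), so (3) gives $\Pr(g_i(\xi)\ne1)\le Cc_0^2\epsilon^6$.

Put $z=\min\{|\theta_i|,1-\epsilon\}$ and $\lambda=\operatorname{artanh}z$. Then $\cosh\lambda-|\theta_i|\sinh\lambda\le e^{-J(z)}$ and $e^\lambda=e^{-J(z)}/(1-z)$. Splitting according to whether $g_i(\xi)=1$, we obtain
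$$Ee^{-\lambda\sigma_iY_i}\le e^{-J(z)}(1+Cc_0^2\epsilon^5)\le e^{-(1-\epsilon)J(z)},$$
because $J(z)\ge\epsilon^2/128$. As $\rho\le1$, the theorem follows. □

### 4.2 Construction of the Learning Automata

Split $\{0,\dots,N\}$ into three fixed blocks, each containing at least $\lfloor N/3\rfloor\ge N/5$ real sensors. At each instant $n=2,4,8,\dots$, we launch a team with one automaton per sensor.

1. *Calibration.* Let $M_{kl}$ be the submatrix of $\hat H_n$ with rows in block $k$ and columns in block $l$, and put $\mu_{kl}=\|M_{kl}\|$. Number the blocks so that $\mu_{23}\le\min(\mu_{12},\mu_{13})$. Let $u$ be a leading unit left singular vector of $M_{12}$. Put $\kappa=\mu_{23}/(\mu_{12}\mu_{13})$, with $0/0=0$, and set
$$\tilde w=(u,\ \kappa M_{21}u,\ \kappa M_{31}u),\qquad w=\tilde w/\|\tilde w\|,\qquad q=w^\top\hat H_nw .$$
2. *Updating rule.* The automaton of a non-prominent sensor keeps the register $R_i(t)=\sum_{n<k\le t}Y_i(k)$.
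3. *Actions.* That automaton chooses $\operatorname{sgn}R_i(t)$, with ties broken arbitrarily. The automaton of a prominent sensor chooses $\operatorname{sgn}w_i$.
4. *Output.* At the instants $n/\gamma\le t<2n/\gamma$, the sensors are grouped by the actions of this team, which is then discarded. The output before instant $2/\gamma$ is arbitrary.

The only parameter is $\epsilon$. The scheme reads the data once, stores the matrix of agreement counts, and keeps $O(\ln(1/\epsilon))$ teams alive at a time.

**Lemma 3.** *Let $0<\eta\le1$. Except with probability $e^{6N-c\eta^2Nn\rho a^2}$, the calibration made at instant $n$ satisfies $\|w-\omega v\|\le\eta$ for some sign $\omega$, and $|q-v^\top Hv|\le\eta S$.*

**Proof:** Write the restriction of $\theta$ to block $k$ as $s_ku_k$, with $s_k>0$ and $\|u_k\|=1$. Put $r=\min_ks_k$, so that $r^2\ge Na^2/5$. Let $\zeta=c_1\eta$ for a small absolute constant $c_1$. By Lemma 2(b), we may assume that $\|\hat H_n-H\|\le\zeta rs$. For $k\ne l$, the matrix $M_{kl}$ is then within $\zeta rs$ of $s_ks_lu_ku_l^\top$.

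First, $s_1\ge s/2$. This is clear if $s_1$ is the largest of the three block norms. If $s_2$ is the largest, then $\mu_{23}\le\mu_{13}$ gives $s_2s_3\le s_1s_3+2\zeta rs$, and hence $s_1\ge s/\sqrt3-2\zeta s\ge s/2$. The remaining case is symmetric.

It follows that $\zeta rs\le2\zeta s_1s_l$ for $l=2,3$, and therefore
$$\frac{M_{l1}}{\mu_{1l}}=u_lu_1^\top+O(\zeta),\qquad \frac{\mu_{23}}{\mu_{13}}=\frac{s_2}{s_1}+O(\zeta),\qquad \frac{\mu_{23}}{\mu_{12}}=\frac{s_3}{s_1}+O(\zeta).$$
The unit vector $u$ is the image of a unit vector under $M_{12}/\mu_{12}=u_1u_2^\top+O(\zeta)$. Thus $u=\omega u_1+O(\zeta)$ for some sign $\omega$.

Substitution gives $\tilde w=\omega\theta/s_1+O(\zeta)$. Since $\|\theta/s_1\|\ge1$, we obtain $w=\omega v+O(\zeta)$. Finally,
$$|q-v^\top Hv|\le\|\hat H_n-H\|+2\|H\|\,\|w-\omega v\|=O(\zeta S).\tag{4}$$
A sufficiently small $c_1$ gives both claims. □

We can now prove that the whole system converges.

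**Theorem 2.** *Let $N\ge3$, and let $p_1,\dots,p_N\in[0,1]\setminus\{1/2\}$ and $\theta_0$ be arbitrary. For every $t>0$,*
$$\Pr(\mathcal T\ge t)\le3F(t),\qquad F(t)=\sum_{i=1}^Ne^{-(1-2\epsilon)\rho J_i^\epsilon t}+e^{6N-c\gamma^7N\rho a^2t}.$$
*In particular, $\mathcal T$ is finite almost surely.*

**Proof:** We may assume $F(t)\le1/3$, which forces $t\ge2/\gamma$ if $c\le1$. Let $n_0$ be the launch time with $n_0/\gamma\le t<2n_0/\gamma$. Put $t_0=t$, and for $k\ge1$ put $n_k=2^kn_0$ and $t_k=n_k/\gamma\ge2^{k-1}t$. For every $k\ge0$ we have $\gamma t_k/2\le n_k\le\gamma t_k$.

Consider the team launched at $n_k$. By Lemma 3 with $\eta=\gamma^3$, the probability that its calibration is inaccurate is at most the last term of $F(t_k)$.

Condition on a calibration that is accurate with sign $\omega$. The later readings are independent of it. By Theorem 1, every prominent sensor receives the action $\omega\sigma_i$. For any other sensor, the process
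$$\exp\{-\lambda\omega\sigma_iR_i(t')+(1-\epsilon)\rho J_i^\epsilon(t'-n_k)\},\qquad t'\ge n_k,$$
is a nonnegative supermartingale starting at 1. If $\omega\sigma_iR_i(t')\le0$ for some $t'\ge t_k$, this process reaches $\exp\{(1-2\epsilon)\rho J_i^\epsilon t_k\}$. The maximal inequality bounds the probability of that event by the $i$-th term of $F(t_k)$.

Hence this team errs at some instant $t'\ge t_k$ with probability at most $F(t_k)$. The function $F$ is decreasing and satisfies $F(2t)\le F(t)^2$. Consequently
$$\sum_{k\ge0}F(t_k)\le2F(t)+F(t)^2+F(t)^4+\dots\le3F(t).\qquad□$$

### 4.3 Theoretical Results on the Optimal Convergence Time

In the lower bounds, $\theta_0$ and the magnitudes $|\theta_i|$ are fixed and known to the competing rule, which may be randomized. Only the types are unknown.

Put $m_i=E[Z\mid X_j,\ j\ne i]$. By Jensen's inequality, $Em_i^2\le\rho$. Given the other readings, $X_i$ has mean $\theta_im_i$, and the law of those readings does not depend on $\theta_i$.

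**Theorem 3.** *Consider a $b$-bounded instance with $N\ge3$, and let $\delta\le1/4$.*

*(a) With $\epsilon=1/4$, our scheme satisfies $\Pr(\mathcal T\ge C_b\tau/\rho)\le\delta$.*

*(b) Suppose that a rule uses $t$ instants and, for every assignment of types, finds the partition with probability at least $1-\delta$. Then $t\ge(1-b^2)\tau/(16\rho)$.*

**Proof:** (a) We have $J_i^\epsilon\ge c_bJ_i$, $\tau a^2\ge c_bL$ and $L\ge1$. Take $t=C_b\tau/\rho$ with $C_b$ large. By (1), the sum in $F(t)$ is at most $\delta e^{-2}$, and the last term is at most $e^{-3L}\le\delta e^{-2}$. Thus $3F(t)\le\delta$.

(b) Fix the types. Let $P$ be the law of the data, and let $P^i$ be the law after reversing the type of sensor $i$. Their Kullback–Leibler divergence is
$$D(P^i\|P)=t\,E[2\theta_im_i\operatorname{artanh}(\theta_im_i)]\le\frac{4t\rho J_i}{1-b^2}.$$
Let $\pi_i$ be the $P$-probability that the rule returns the partition belonging to $P^i$. Since $N\ge3$, these $N$ partitions differ from each other and from the true one, so $\sum_i\pi_i\le\delta$. The data-processing inequality gives
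$$D(P^i\|P)\ge\tfrac34\ln(1/\pi_i)-\ln2\ge\tfrac14\ln(1/\pi_i).\tag{5}$$
Hence $\sum_i\exp\{-16t\rho J_i/(1-b^2)\}\le\delta$, which is the claim. □

For large populations the two constants meet. This is our main result.

**Theorem 4.** *Fix $b<1$ and $0<\epsilon\le\min(1/8,1-b)$. Consider a sequence of $b$-bounded instances with $N\to\infty$ and error levels $\delta\le1/4$ such that $L\to\infty$.*

*(a) Our scheme satisfies $\Pr(\mathcal T\ge(1+4\epsilon)\tau/\rho)=o(\delta)$.*

*(b) Let the sensors be reliable independently, each with a fixed probability $\nu\in(0,1)$. Let $P_e$ be the error probability of any rule that uses $t\le(1-\epsilon)\tau/\rho$ instants. If $\delta$ is fixed, then $P_e\to1$. If $\delta\to0$, then $P_e/\delta\to\infty$.*

By (1), the hypothesis $L\to\infty$ holds whenever $\delta\to0$. It also holds whenever the number $k$ of sensors with $|\theta_i|\le2a$ tends to infinity, because $\delta\ge ke^{-C_bL}$.

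**Proof:** (a) Here $J_i^\epsilon=J_i$ and $(1-2\epsilon)(1+4\epsilon)\ge1+\epsilon$. By (1), the sum in $F$ is at most $\delta e^{-\epsilon L}$. The last term is at most $e^{6N-c_b\gamma^7NL}$, which is eventually below $e^{-2L}\le\delta e^{-L}$.

(b) We show that the assignments differing from the true one in a single sensor carry too much posterior mass. In Steps 1–3 the types are fixed, and all estimates are uniform in them.

*Step 1: one sensor.* Keep $P$ and $P^i$ as above. Let $Q^i$ be the law of the data when $\theta_i$ is replaced by 0, and put
$$\Lambda_i=\frac{dQ^i}{dP}=\prod_{k\le t}\frac1{1+\theta_iX_i(k)m_i(k)},\qquad \Lambda_i'=\frac{dQ^i}{dP^i}.$$
Under $Q^i$, the readings of sensor $i$ are fair coins independent of the rest. Thus $\ln\Lambda_i$ and $\ln\Lambda_i'$ both have mean $tEJ(\theta_im_i)$. By convexity, $J(\theta_im_i)\le m_i^2J_i$, so this mean is at most $(1-\epsilon)\tau J_i$. Both variances are at most $t\rho\theta_i^2/(1-b)^2\le C_b\tau J_i$.

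Put $K_i=(1-\epsilon/2)\tau J_i$ and $G_i=\{\max(\Lambda_i,\Lambda_i')\le e^{K_i}\}$. Chebyshev's inequality gives
$$Q^i(G_i)\ge1-C_b/(\epsilon^2L)=1-o(1).\tag{6}$$

*Step 2: two sensors.* Fix $i\ne j$ and consider one instant. Let $\bar m$ be the posterior mean of $Z$ given all readings except $X_i$ and $X_j$. Let $Q$ be the law in which both $\theta_i$ and $\theta_j$ are replaced by 0. Put
$$\alpha=\theta_iX_i,\quad \alpha'=\theta_jX_j,\quad D_0=(1+\bar m\alpha)(1+\bar m\alpha'),\quad \Delta=(1-\bar m^2)\alpha\alpha'.$$
The true law has $Q$-density $D_1=1+\bar m(\alpha+\alpha')+\alpha\alpha'=D_0+\Delta$. Both $D_0$ and $D_1$ are at least $(1-b)^2$. Each instant contributes to $E_P[\Lambda_i\Lambda_j]$ the factor
$$E_Q\frac{D_0}{D_1}=1-E_Q\frac{\Delta}{D_0}+E_Q\frac{\Delta^2}{D_0D_1}.$$
Averaging over the fair signs $X_i,X_j$ shows that
$$E_Q\Big[\frac\Delta{D_0}\Bigm|\bar m\Big]=\frac{(1-\bar m^2)\bar m^2\theta_i^2\theta_j^2}{(1-\bar m^2\theta_i^2)(1-\bar m^2\theta_j^2)}\ge0 .$$
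The factor is therefore at most $1+C_b\theta_i^2\theta_j^2E(1-\bar m^2)$. Lemma 1(c), applied with these two coordinates set to zero, gives
$$E(1-\bar m^2)\le\frac1{1+S-\theta_i^2-\theta_j^2}\le\frac3{1+S}.$$
Since $t\le\tau/\rho\le\tau(1+S)/S$, we conclude that
$$E_P[\Lambda_i\Lambda_j]\le\exp(C_b\tau\theta_i^2\theta_j^2/S).\tag{7}$$

*Step 3: the candidate sensors.* We choose a proper subset $A$ of the real sensors, depending only on the magnitudes and on $\delta$. Put $\kappa_0=\min\{\nu/(1-\nu),(1-\nu)/\nu\}$ and
$$\Sigma=\kappa_0\sum_{i\in A}e^{-K_i}\ge\kappa_0e^{\epsilon L/2}\sum_{i\in A}e^{-\tau J_i}.$$

If $L\ge N^{1/4}$, let $A$ consist of one sensor of smallest magnitude. Then $\Sigma/\delta\ge\kappa_0e^{\epsilon L/2}/N$ by (1).

If $L<N^{1/4}$, form $A$ by discarding one sensor of largest magnitude and all sensors with $\tau J_i>2N^{1/4}$. Since $e^{-N^{1/4}}\le\delta$, the discarded terms $e^{-\tau J_i}$ sum to at most $\delta/N+Ne^{-2N^{1/4}}=o(\delta)$. Moreover $\tau S\ge N\tau a^2\ge c_bNL$. For $i,j\in A$, it follows that
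$$\tau\theta_i^2\theta_j^2/S\le16N^{1/2}/(\tau S)=o(1).$$

With either choice, $\Sigma/\delta\to\infty$. By (7), also $E_P[\Lambda_i\Lambda_j]\le1+o(1)$ uniformly over distinct $i,j\in A$.

*Step 4: the posterior.* Reveal the types outside $A$ to the rule. This can only help it, and finding the partition now means finding the types in $A$. Let $\Pi$ be their posterior distribution, and put
$$W=\kappa_0\sum_{i\in A}e^{-K_i}\Lambda_i\,I\{G_i\}.$$
Reversing sensor $i$ in the true assignment multiplies its posterior probability by at least $\kappa_0\Lambda_i/\Lambda_i'$. This is at least the $i$-th summand of $W$. Therefore $\Pi(\text{true})\le1/(1+W)$.

Every summand of $W$ is at most 1. By (6) and Step 3,
$$(1-o(1))\Sigma\le E_PW\le\Sigma,\qquad E_PW^2\le\Sigma+(1+o(1))\Sigma^2 .$$
Cauchy–Schwarz now yields
$$E_P\frac W{1+W}\ge\frac{(E_PW)^2}{E_P[W(1+W)]}\ge(1-o(1))\frac\Sigma{2+\Sigma}.$$
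Averaging over the types as well as the data, we obtain
$$(1-P_e)^2\le\big(E\max_\sigma\Pi(\sigma)\big)^2\le E\sum_\sigma\Pi(\sigma)^2=E\,\Pi(\text{true})\le1-(1-o(1))\frac\Sigma{2+\Sigma}.$$
If $\delta$ is fixed, then $\Sigma\to\infty$ and $P_e\to1$. If $\delta\to0$, then eventually $P_e\ge c\min(1,\Sigma)$, and so $P_e/\delta\to\infty$. □

#### 4.3.1 Remarks

Revealing the ground truth amounts to observing $\xi_1,\dots,\xi_N$. This is the instance $\theta_0=1$, for which $\rho=1$. Under the hypotheses of Theorem 4, the optimal time with a revealed ground truth is therefore $(1+o(1))\tau$, and hiding it costs the factor $1/\rho$.

The lower bounds use the possibility that $p_i$ is replaced by $1-p_i$. They cover the two-valued model of [14] when $p_U=1-p_R$. They do not rule out a faster method that is promised exactly two values with $p_R+p_U\ne1$. The upper bounds apply in either case.

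### 4.4 Naming the Groups

If one sensor is known to be reliable, or if the reliable sensors are known to be a strict majority, the partition determines the types at no further cost. We now consider side information about average reliability. The condition of [14], written for unequal sensors, is $\sum_{j\ne i}p_j>N/2$ for every sensor $i$. Equivalently,
$$B-\theta_i>1\quad\text{for all }i\ge1.\tag{8}$$
We read the action $+1$ as "reliable". Let $\mathcal T^*$ be the supremum of the instants at which some sensor is given the wrong type.

**Theorem 5.** *(a) Suppose that $B>0$ and that each team multiplies its actions by $\operatorname{sgn}(w\cdot\mathbf 1)$. Then $\mathcal T^*$ is finite almost surely.*

*(b) Suppose that (8) holds and that the team launched at $n$ instead multiplies its actions by the sign of $\sum_{n<k\le t}w^\top(X(k)X(k)^\top-I)\mathbf 1$. Then*
$$\Pr(\mathcal T^*\ge t)\le3F(t)+3e^{-c\rho B^2t/N}.$$

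*(c) Let $\theta$ be $b$-bounded, with $B\ge2$ and $h:=2B/N\le\frac12\min(a,1-b)$. Then $\theta$ and $\theta'=h\mathbf 1-\theta$ both satisfy (8), with the same $B$. For $\delta\le1/4$, any rule that finds the types with probability at least $1-\delta$ under both needs at least $c_bN\ln(1/\delta)/(\rho B^2)$ instants.*

Part (c) shows that the new exponent in (b) has the right order in this range.

**Proof:** (a) Repeat the proof of Theorem 2, using Lemma 3 with $\eta=\min\{\gamma^3,B/(2s\sqrt N)\}$. Its conclusion gives $|w\cdot\mathbf 1-\omega B/s|<B/s$, so $\operatorname{sgn}(w\cdot\mathbf 1)=\omega$. The tail bound holds with $\gamma\eta^2$ in place of $\gamma^7$.

(b) We have $(H\mathbf 1)_j=\theta_jB_j$, where $B_0=B$ and $B_j=B-\theta_j$ for $j\ge1$. Condition (8) implies $B>1$ and $B/2\le B_j\le2B$. For a calibration that is accurate with sign $\omega$, it follows that
$$\omega w^\top H\mathbf 1\ge sB/2-2\gamma^3sB\ge sB/4 .$$
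Apply Lemma 2(a) with $u=-\omega w$, $u'=\mathbf 1/\sqrt N$ and $y=B/(4\sqrt N)\le s$. An increment $Y$ of the new sum then satisfies $Ee^{-\lambda\omega Y}\le e^{-c\rho B^2/N}$ for some $\lambda>0$. We can therefore treat this sum as one more register in the proof of Theorem 2.

(c) We have $\theta'\cdot\mathbf 1=B\ge2$ and $|\theta_i|,|\theta_i'|\le(1+b)/2$ for $i\ge1$, so (8) holds for both vectors. Every sensor has opposite types under the two.

The readings under $\theta'$ have the same law as under $\vartheta=\theta-h\mathbf 1$. Let $D$ be the divergence of the one-instant law under $\theta$ from that under $\vartheta$. As in (5), a successful rule needs $tD\ge\frac14\ln(1/\delta)$. It thus suffices to show that $D\le C_b\rho Nh^2$.

If $S\ge1/9$, then $\rho\ge1/10$. Data processing and the $\chi^2$ bound for each coordinate give
$$D\le D(P_\theta\|P_\vartheta)\le\sum_{i\ge1}\frac{h^2}{1-\vartheta_i^2}\le C_bNh^2 .$$

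If $S<1/9$, then $\|\vartheta\|\le3s/2\le1/2$. Relative to the uniform law on $\{x:x_0=1\}$, the readings under $\vartheta$ have density
$$2^N\big(P_\vartheta(x)+P_\vartheta(-x)\big)=\sum_{|A|\text{ even}}\ \prod_{j\in A}\vartheta_jx_j .$$
By the arithmetic–geometric mean inequality, this density is at least $\prod_j(1-\vartheta_j^2)^{1/2}\ge1/2$. The monomials $\prod_{j\in A}x_j$ with $|A|$ even are orthonormal. The $\chi^2$ bound therefore gives
$$D\le2\sum_{k\ge2}\|\theta^{\otimes k}-\vartheta^{\otimes k}\|^2\le2Nh^2\sum_{k\ge2}k^2(3s/2)^{2k-2}\le CSNh^2 .$$
Since $S\le2\rho$ here, the proof is complete. □

When truth prevails by a margin, the matrix of agreement counts is unnecessary. In the *light scheme*, the team launched at $n$ takes $w$ to be the unit vector along $\hat H_{n/2}\mathbf 1$, or any unit vector if this vanishes. It takes $q$ to be the average of $(w\cdot X(k))^2-1$ over $n/2<k\le n$. The rest of Section 4.2 is unchanged.

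To compute $w$, each sensor only accumulates its agreement with the sum of the other readings. All $N$ votes of a team can be computed in $O(N)$ operations, using partial sums and products. The light scheme thus needs $O(\ln(1/\epsilon))$ registers per sensor and as many arithmetic operations per sensor and instant.

**Theorem 6.** *Suppose that $B\ge\beta s\sqrt N$ for some $\beta\in(0,1]$, and that $N\ge C\beta^{-2}\gamma^{-6}$. Then the light scheme satisfies $\Pr(\mathcal T^*\ge t)\le6F(t)$, with $\gamma^7$ replaced by $\beta^2\gamma^7$ in $F$. In particular, for fixed $\beta$, Theorem 4(a) holds for $\mathcal T^*$.*

The first hypothesis holds whenever the mean of the $p_i$ is at least $1/2+\beta$.

**Proof:** Put $\zeta=c_1\gamma^3$ for a small absolute constant $c_1$. Apply Lemma 2(b), with $y=\zeta\beta a\sqrt N\le\zeta\beta s$, to each half of the first $n$ instants. Except with probability $2e^{6N-c\beta^2\gamma^6Nn\rho a^2}$, both empirical matrices are within $\zeta\beta S$ of $H$. Since $\|H\mathbf 1-B\theta\|\le S$, we then have
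$$\Big\|\frac{\hat H_{n/2}\mathbf 1}{Bs}-v\Big\|\le\zeta+\frac1{\beta\sqrt N}\le2\zeta .$$
Hence $\|w-v\|\le4\zeta$. The estimate (4), applied to the matrix of the second half, shows that the calibration is accurate with sign $+1$. The proof of Theorem 2 now applies with each team's failure bound doubled. □

## 5 Illustrative Results

The comparisons below are analytical; we report no simulations. Take $\theta_0=0$, equal magnitudes $|\theta_i|=a\le b$, and a fixed $\delta$. Then $S=Na^2$ and $\tau=\ln(N/\delta)/J(a)$, so Theorem 4 applies. Moreover,
$$\rho=E\tanh\ell=E\tanh^2\ell,\qquad \ell=\operatorname{artanh}(a)\sum_{i\ge1}\sigma_i\xi_i .$$
Table 1 lists three regimes, with $G$ a standard normal variable. The first row follows from Lemma 1(c), and the second from the central limit theorem. The third follows from $S/(1+S)\le\rho\le E\ell^2$.

| Regime | $\rho$, to first order | Optimal time, to first order |
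|---|---|---|
| $S\to\infty$ | $1$ | $\ln N/J(a)$ |
| $S\to S_0\in(0,\infty)$ | $\rho_0=E\tanh(S_0+\sqrt{S_0}\,G)$ | $2\ln N/(\rho_0a^2)$ |
| $S\to0$ | $Na^2$ | $2\ln N/(Na^4)$ |

Table 1: Optimal convergence times for sensors of equal strength.

We draw three conclusions.

1. The ground truth can be dispensed with at no first-order cost as soon as $Na^2\to\infty$, however slowly.
2. Suppose that a fixed fraction greater than $1/2$ of the sensors is reliable. Estimating every $\theta_i$ to within $a$ by Theorem 2 of [2] gives a time bound of order $a^{-6}\ln N$. The one-coin theorem of [16] requires at least order $a^{-8}\ln N$. For $a=N^{-1/2}$, these are $N^3\ln N$ and $N^4\ln N$, whereas the light scheme finds all the types in time of order $N\ln N$.
3. For $N$ objects in dimension $t$, with unit noise and a centre of squared norm $ta^2$, the Gaussian threshold of [6] becomes $t=2(1+1/S)a^{-2}\ln N$. This corresponds to replacing $\rho$ by $S/(1+S)$. In the middle regime our time is strictly smaller: the Cauchy–Schwarz step of Lemma 1(c) is strict in the Gaussian limit, because $\tanh$ is not linear. The gain comes from the binary ground truth, whereas the centre in [6] is an arbitrary vector.

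## 6 Conclusion

For $N\ge3$ sensors with independent symmetric errors and all $p_i\ne1/2$, the partition into types can be learned online and almost surely, with no condition on the average reliability. If the $p_i$ stay away from 0 and 1, the optimal time is of order $\tau/\rho$, and under the hypotheses of Theorem 4 its leading constant is 1.

We have not optimized the dependence on $\epsilon$, so our proof guarantees the sharp constant only for very large $N$ and $L$. It remains open whether that constant can be attained with a bounded number of registers per sensor when no margin is assumed. The corresponding formula for asymmetric errors also remains to be found.
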